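# Directional Smoothness and Accelerated Methods: Optimal Rates without the Optimal Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Mishkin et al. (2024) proved that gradient descent with the Polyak step-size converges at the rate $O(1/\sum_i M_i^{-1})$ on convex functions, where $M_i$ is any directional smoothness measured along the $i$-th gradient step. We improve this rate to $O(1/(\sum_i M_i^{-1/2})^2)$ with a method that does not know the optimal value. The method needs only convexity and differentiability. It uses one gradient and an amortized constant number of function values per iteration, and every gradient contributes a term to the sum, however erratically the $M_i$ vary. A restarted version has an accelerated, path-dependent linear rate under unknown quadratic growth. We also prove a lower bound for every non-decreasing sequence of smoothness values. It shows that our convex rate is optimal, up to an absolute constant, among monotone guarantees that do not depend on the order of the $M_i$.

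## 1 Introduction

The usual rates for first-order methods depend on a global Lipschitz constant $L$ of the gradient, although a method sees only the curvature along its own path. Mishkin, Khaled, Wang, Defazio and Gower (2024) capture this curvature with *directional smoothness functions*. These are functions $M\ge 0$ such that, for all $x,y\in\mathbb R^d$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{M(x,y)}2\|y-x\|^2. \tag{1}$$

Their main result (Theorem 4.4) concerns gradient descent (GD) with the Polyak step-size $\gamma(f(x_i)-f^*)/\|\nabla f(x_i)\|^2$, where $\gamma\in(1,2)$. For convex $f$ and every $M$ at once, it gives

$$\min_{i<k}f(x_i)-f^*\le\frac{\gamma}{2(2-\gamma)(\gamma-1)}\cdot\frac{\Delta_0}{\sum_{i<k}M_i^{-1}}, \tag{2}$$

where $\Delta_0=\|x_0-x^*\|^2$ and $M_i=M(x_i,x_{i+1})$.

This guarantee requires the optimal value $f^*$, and it is not accelerated. The accelerated convex bound in the same paper (Theorem 3.4) assumes that adapted step-sizes are supplied, and it depends on the smallest of them. The obstacle is that momentum must be chosen before the gradient is computed, while the right amount of momentum depends on the curvature along that gradient. We overcome this obstacle with two short searches that use only function values. Our contributions are the following.

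**Accelerated adaptivity.** After $k$ gradients, and without knowing $f^*$, our method satisfies

$$f(x_k)-f^*\le\frac{2.5\,\Delta_0}{\big(\sum_{i<k}M_i^{-1/2}\big)^2}$$

for every directional smoothness function (Theorem 4.1). Here $M_i$ is measured along a gradient step from the $i$-th query point. This is smaller than the right side of (2) for every sequence $(M_i)$ and every $\gamma$. It is smaller by a factor of order $k$ when the $M_i$ are comparable. The cost is 32 function values per iteration, plus additive logarithmic terms.

**Linear rates.** If quadratic growth with an unknown constant $\mu$ holds on the path, restarts give the rate $O(\exp(-c\sum_i\sqrt{\mu/M_i}))$ for an absolute constant $c>0$, at the same cost (Theorem 4.2).

**Path-dependent lower bounds.** For every non-decreasing sequence $(L_i)$ and every deterministic method, we construct a high-dimensional problem on which the $i$-th gradient step has directional smoothness at most $L_i$ and the error is $\Omega(\Delta_0/(\sum_iL_i^{-1/2})^2)$ (Theorem 4.3). When no single term dominates the sum, the ratio between our upper and lower bounds can be brought arbitrarily close to two.

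### 1.1 Additional Related Work

For the Polyak step-size with $\gamma=1$, summing inequality (2.2) of Lin and Zhang (2026) gives a bound of the form (2) with constant $1/2$. Its order cannot be improved on smooth problems (He et al., 2025), so acceleration needs a different method. Accelerated Polyak and level methods are optimal over Hölder classes (Lan, 2015; Deng et al., 2024). Lin and Zhang (2026) bound the error of such a method by a weighted average of empirical smoothness constants. One large term can dominate that average, whereas a large $M_i$ costs only one term of our sum.

Line-search-free accelerated methods estimate the curvature from earlier iterates (Li and Lan, 2023; Suh and Ma, 2025; Borodich and Kovalev, 2025). They limit how fast the step-size may grow, so a spike in curvature also shortens later steps. Backtracking gives a bound in terms of $(\sum_i\sqrt{\eta_i})^2$ for the accepted step-sizes (Scheinberg et al., 2014). However, these can be far below $1/M_i$, and rejected trials consume gradients without adding to the sum. Kuruzov et al. (2026) use one gradient per iteration and do not need $f^*$. Their guarantees cover composite problems, but depend on curvature bounds that hold throughout each level of the objective.

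The closest method to ours is accelerated gradient descent with small-dimensional relaxation (Nesterov et al., 2021), which develops an idea of Nemirovski. It minimizes exactly over a momentum segment and then along the gradient. With those exact minimizations, a bound of our form follows from its analysis. Inexact versions use a logarithmic number of oracle calls per iteration, governed by smoothness constants and the target accuracy (Hinder et al., 2020; Rudomanov et al., 2026). Our contribution is to obtain the bound at constant amortized cost, with no regularity beyond differentiability.

Several ingredients are borrowed. The telescoping count of trials is due to Nesterov and Polyak (2006). Continuing after a failed trial with a reduced weight appears in Carmon et al. (2022). Our momentum test resembles the predicted-decrease tests of bundle methods and of Kuruzov et al. (2026). Comparing successive decreases to control restarts follows Alamo et al. (2023). The lower bound reweights the smoothed-maximum constructions of Guzmán and Nemirovski (2015) and Drori (2017), and uses the resisting oracle of Nemirovski and Yudin (1983).

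## 2 Directional Smoothness and Forward Search

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, with a minimizer $x^*$. We write $\delta_k=f(x_k)-f^*$. The smallest directional smoothness function is the *optimal point-wise smoothness* of Mishkin et al. (2024),

$$H(x,y)=\frac{2\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big)}{\|y-x\|^2}.$$

Our method never evaluates $M$. At a point $y$ with $g=\nabla f(y)\neq0$, it only checks the Armijo test

$$f(y-\eta g)\le f(y)-\frac\eta2\|g\|^2. \tag{3}$$

A failed test gives information about every directional smoothness function. All proofs are in the appendices.

**Lemma 2.1.** *The step-sizes $\eta\geq0$ that pass (3) form an interval $[0,\eta^*]$ with $0<\eta^*<\infty$. Suppose $\eta^+$ fails (3), and let $M$ satisfy (1). Then $\eta^+M(y,y-\eta^+g)>1$. Moreover, $\eta^+>\eta$ for every $\eta>0$ with $\eta M(y,y-\eta g)\le1$.*

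Progress comes from steps that pass, while the rate we want is stated in terms of steps that fail. Backtracking would bring the two close together in every iteration, but its cost is unbounded. We instead use a search that brings them close only on average.

Fix an integer $n\ge14$ and put $\theta=2^{-n}$. Given a test on $[0,\infty)$ that $0$ passes, and a scale $s>0$, a **forward search** proceeds as follows.

1. Try $s/2,\ s,\ 2s,\dots$ until a value fails. Call this value $s'$.
2. Let $a^+=s'$. Let $a^-$ be the last value that passed, or $0$ if none did.
3. Bisect $[a^-,a^+]$ exactly $n$ times, keeping a passing lower end and a failing upper end. Return $(a^-,a^+,s')$.

In the **capped** search, $s\le 8$ is a power of two. If the value $8$ is tried in step 1 and passes, the search returns $(8,8,8)$ at once.

Both versions use at most $n+2+\log_2(s'/s)$ tests, and by construction

$$a^+-a^-\le\theta s',\qquad s'\le\max\{s/2,\ 2a^-\}. \tag{4}$$

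A search may return $a^-=0$. The next lemma shows that earlier successes pay for such failures.

**Lemma 2.2.** *Run $k$ forward searches, with arbitrary tests, where search $i$ starts from $s_{i-1}$ and returns $(a_i^-,a_i^+,s_i)$. If the first trial of search $0$ passes, then*

$$\sum_{i<k}\sqrt{a_i^+}\le(1+5\sqrt\theta)\sum_{i<k}\sqrt{a_i^-},\qquad s_{k-1}\le2\max_{i<k}a_i^-.$$

## 3 Path-Dependent Sub-Optimality Bounds

Our method maintains an iterate $x_i$, an auxiliary point $z_i$, an anchor $w_i$ and a weight $A_i$. It stops if it finds a zero gradient, and we assume below that this has not happened.

> **Algorithm 1.** The inputs are $x_0$, an arbitrary guess $\bar\eta>0$, and $n\ge14$.
>
> Set $w_0=z_0=x_0$, $A_0=0$ and $m_{-1}=8$. Set $s_{-1}=2^{-J}\bar\eta$, where $J\ge0$ is the least integer for which $s_{-1}/2$ passes (3) at $x_0$. For $i=0,1,\dots$:
>
> **1. Momentum.** Let $y(t)=(x_i+tz_i)/(1+t)$. If $A_i=0$, set $(t_i^-,t_i^+,m_i)=(0,0,8)$. Otherwise obtain this triple by a capped search from $m_{i-1}$, with the test
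> $$f(y(t))\le f(x_i)-4\theta t\,\|z_i-w_i\|^2/A_i. \tag{5}$$
> Put $x_i'=y(t_i^-)$, $\;y_i=y(t_i^+)$ and $\tau_i=(t_i^+-t_i^-)/(1+t_i^+)$.
>
> **2. Gradient step.** Compute $g_i=\nabla f(y_i)$. Obtain $(\eta_i^-,\eta_i^+,s_i)$ by a forward search from $s_{i-1}$, with the test (3) at $y_i$. Put $q_i=y_i-\eta_i^-g_i$. Let $x_{i+1}$ be whichever of $x_i'$ and $q_i$ has the smaller function value.
>
> **3a. Long step.** If $\eta_i^-\ge5A_i$, set $(w_{i+1},z_{i+1},A_{i+1})=(y_i,q_i,\eta_i^-)$.
>
> **3b. Short step.** Otherwise put $\tilde\eta_i=\eta_i^-/(1+608\theta)$ and
> $$b_i=\min\Big\{\sqrt{\tilde\eta_iA_i}+\frac{\tilde\eta_i}4,\ \frac{\tilde\eta_i}{\tau_i}\Big\},\qquad \rho_i=(1+2\theta t_i^-)\Big(1-\frac{144\theta b_i}{A_i}\Big),$$
> omitting the second entry of the minimum if $\tau_i=0$. Set
> $$w_{i+1}=w_i,\qquad z_{i+1}=w_i+\rho_i(z_i-b_ig_i-w_i),\qquad A_{i+1}=\rho_i(A_i+b_i).$$

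The values $f(x_i)$ are non-increasing. In (5), the quantity $\|z_i-w_i\|^2/A_i$ stands in for the unknown gap $f(x_i)-f^*$. The factor $\rho_i$ turns the decrease found on the momentum segment into extra weight. It also pays for the tolerance in (5), so that no error terms accumulate.

The next two results are stated from an arbitrary index $j$ so that they also apply after a restart.

**Proposition 3.1.** *Suppose $w_j=z_j=x_j$ and $A_j=0$. Let $k>j$ and $f(u)\le f(x_k)$. Then for $j\le i\le k$,*

$$2A_i\big(f(x_i)-f(u)\big)+\|z_i-u\|^2\le\|w_i-u\|^2. \tag{6}$$

*The points $w_i,z_i,x_i$ for $j\le i\le k$, and $y_i$ for $j\le i<k$, lie within distance $\|x_j-u\|$ of $u$. In particular, if $A_k>0$, then for every $u\in\mathbb R^d$,*

$$f(x_k)-f(u)\le\frac{\|x_j-u\|^2}{2A_k}. \tag{7}$$

It remains to show that the weight grows. The point $y_i$ may have a much larger function value than $x_i$, which forces the restriction $b_i\le\tilde\eta_i/\tau_i$. The weight lost to this restriction is proportional to the momentum scale $m_i$. That scale can only stay large if (5) keeps passing, and then the factors $\rho_i$ restore the loss.

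**Proposition 3.2.** *If $A_j=0$ and $k>j$, then*

$$\sqrt{A_k}\ge\frac{1-1026\theta}2\sum_{i=j}^{k-1}\sqrt{\eta_i^-}.$$

## 4 Adaptive Acceleration

### 4.1 Adaptivity for Convex Functions

Define

$$C_n=2\left(\frac{1+5\sqrt\theta}{1-1026\theta}\right)^2.$$

We have $C_{14}<2.5$, and $C_n$ decreases to $2$ as $n\to\infty$.

**Theorem 4.1.** *Let $f$ be convex and differentiable, with minimizer $x^*$. Let $M$ be any directional smoothness function for $f$, and put $M_i=M(y_i,\,y_i-\eta_i^+g_i)$. For every $k\ge1$, Algorithm 1 satisfies*

$$f(x_k)-f^*\le\frac{C_n\Delta_0}{\big(\sum_{i<k}\sqrt{\eta_i^+}\big)^2}\le\frac{C_n\Delta_0}{\big(\sum_{i<k}M_i^{-1/2}\big)^2}. \tag{8}$$

*It computes $x_k$ with $k$ gradients. If $\delta_k>0$, the number of function values used is at most*

$$(2n+4)k+2J+\log_2\frac{\Delta_0}{\bar\eta\,\delta_k}. \tag{9}$$

The iterates do not depend on $M$, so (8) holds in particular for $M=H$.

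**Comparison with the Polyak step-size.** The constant in (2) is at least $(3+2\sqrt2)/2>2.9$, and $(\sum_iM_i^{-1/2})^2\ge\sum_iM_i^{-1}$. Hence (8) improves on (2) as a function of the sequence $(M_i)$. As with any path-dependent bounds, each is evaluated on its own method's path. By Jensen's inequality, or by keeping only the smaller half of the $M_i$, (8) also gives

$$f(x_k)-f^*\le\frac{C_n\Delta_0}{k^2}\,\min\Big\{\frac1k\sum_{i<k}M_i,\ \ 4\operatorname*{median}_{i<k}M_i\Big\}.$$

For example, suppose half of the $M_i$ equal $1$ and the others equal $K\gg1$, in any order. Then (2) is of order $\Delta_0/k$, and an accelerated bound based on the maximum or the mean is of order $K\Delta_0/k^2$. Our bound is at most $10\Delta_0/k^2$.

**Comparison with strongly adapted step-sizes.** In (8), smoothness is measured on the trial step $\eta_i^+$, which overshoots the Armijo test. The guarantee is not tied to this choice. By Lemma 2.1, we may replace $\eta_i^+$ in (8) by any $\eta_i$ with $\eta_iM(y_i,y_i-\eta_ig_i)\le1$. This includes the strongly adapted step-sizes of Mishkin et al. (2024), for which equality holds. The method therefore obtains their accelerated rate without computing them.

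**The number of function values.** If $f$ is $L$-smooth, then $J\le\max\{0,\log_2(\bar\eta L)\}$. The last two terms of (9) are then logarithmic, and they are paid only once. Some dependence on $f$ is unavoidable when $f^*$ is unknown. A method with a fixed number of queries cannot distinguish $x\mapsto-x$ from a convex function that agrees with it on a long interval and has a minimizer beyond it. On that interval $H=0$, so (8) would demand an exact solution.

### 4.2 Adaptivity to Quadratic Growth

We now group iterations into *runs* and runs into *phases*. Each phase has a target $B$, and the first target is $\eta_0^-$.

- A run ends as soon as the weight reaches a value $A\ge B$. We record $A$ and the decrease of $f(x_i)$ over the run. We then set $w_i=z_i=x_i$ and $A_i=0$, keeping the search scales.
- The phase ends with this run if $A>5B$. It also ends if the run is not the first of its phase and its decrease exceeds half that of the preceding run. In both cases the next target is $4A$.

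**Theorem 4.2.** *In the setting of Theorem 4.1, run Algorithm 1 with these restarts. Suppose $\mu>0$ and $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\arg\min f)^2$ at the points $x_0,\dots,x_k$ and $y_0,\dots,y_{k-1}$. Then for every directional smoothness function,*

$$f(x_k)-f^*\le 2^{\,12-\frac1{39}\sum_{i<k}\sqrt{\mu/M_i}}\ \big(f(x_0)-f^*\big).$$

*The method uses $k$ gradients, and the bound (9) remains valid.*

Theorem 3.4 of Mishkin et al. (2024) has an exponent of the same order. It requires global strong convexity, the value of $\mu$, and a supply of adapted step-sizes. Theorem 4.2 needs none of these.

### 4.3 Path-Dependent Lower Bounds

Classical lower bounds show that (8) has the right order when all $M_i$ are equal. They do not exclude a better dependence on unequal values. The next theorem does.

**Theorem 4.3.** *Let $0<L_0\le\dots\le L_{k-1}$ and $\varepsilon\in(0,1)$. Put $S=\sum_{i<k}L_i^{-1/2}$ and $h=L_0^{-1/2}$. Consider a deterministic method on $\mathbb R^d$ that starts at $x_0=0$, queries gradients at $y_0,\dots,y_{k-1}$, queries at most $N$ function values, and returns $\hat x$. If $d\ge N+2k+2$, there is a convex function $f$ with Lipschitz gradient and $f^*=0$ such that*

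$$H\big(y_i,\ y_i-\eta\nabla f(y_i)\big)\le L_i\qquad\text{for all }i<k\text{ and }\eta>0,$$

*and*

$$f(\hat x)-f^*\ge\frac{(1-\varepsilon)\Delta_0}{\big(S+\sqrt{Sh}\big)^2}\ge\frac{(1-\varepsilon)\Delta_0}{4S^2}>0.$$

*If all queries and the output lie in the span of the gradients already received, as in Algorithm 1, then $d\ge k+1$ suffices and no limit on $N$ is needed.*

Suppose such a method guarantees an error of at most $\Delta_0\,\Phi(H_0,\dots,H_{k-1})$, where $H_i$ is measured on a gradient step of its choice from $y_i$. Suppose also that $\Phi$ is symmetric and non-decreasing in each argument, as in (2) and (8). Sorting the arguments and applying Theorem 4.3 gives $\Phi(L_0,\dots,L_{k-1})\ge(S+\sqrt{Sh})^{-2}$.

Thus (8) is within a factor $4C_n<10$ of every such guarantee, at every sequence. This holds even against methods that know $f^*$. The factor tends to $C_n$ as $h/S\to0$.

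## 5 Conclusion

Adaptivity to every directional smoothness function is compatible with acceleration, and it does not require the optimal value. One gradient and an amortized constant number of function values per iteration give the rate $\Delta_0/(\sum_iM_i^{-1/2})^2$, which is optimal in the sense of Section 4.3. Our results are theoretical: we chose the numerical constants to keep the proofs short and have not run experiments. The remaining factor of two and the extension to composite objectives are open.

## A Proofs for Section 2

**Proof of Lemma 2.1.** The function $\psi(\eta)=f(y-\eta g)-f(y)+\eta\|g\|^2/2$ is convex, with $\psi(0)=0$ and $\psi'(0)<0$. It tends to infinity because $f$ is bounded below. This proves the first claim.

By (1),

$$\psi(\eta)\le\frac\eta2\big(\eta M(y,y-\eta g)-1\big)\|g\|^2.$$

Every $\eta$ with $\eta M(y,y-\eta g)\le1$ therefore passes. Both remaining claims follow. ∎

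**Proof of Lemma 2.2.** Since the first trial passes, $s_0\le2a_0^-$. Induction with (4) gives the bound on $s_{k-1}$.

For $i\ge1$, (4) also gives $\sqrt{s_i}\le\sqrt{s_{i-1}/2}+\sqrt{2a_i^-}$. Summing and rearranging,

$$\sum_{i<k}\sqrt{s_i}\le\frac{\sqrt2}{1-1/\sqrt2}\sum_{i<k}\sqrt{a_i^-}\le5\sum_{i<k}\sqrt{a_i^-}.$$

The result follows from $\sqrt{a_i^+}\le\sqrt{a_i^-}+\sqrt{\theta s_i}$. ∎

## B Proofs for Section 3

Within one iteration we drop the index $i$. In a short step we have $A>0$ and $\tilde\eta<5A$, so

$$0\le b\le(\sqrt5+5/4)A<4A,\qquad 0\le t^-\le t^+\le8,\qquad 0\le\tau\le\min\{1,\theta m\}. \tag{10}$$

In particular $\rho>0$, since $576\theta<1$.

**Proof of Proposition 3.1.** We use induction on $i$. The case $i=j$ is immediate. Let $\mathcal B$ be the ball of radius $\|x_j-u\|$ about $u$. Assume that (6) holds at some $i<k$ and that $w,z,x\in\mathcal B$. Then $x'$ and $y$ lie in $\mathcal B$, since they lie on the segment $[x,z]$.

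Convexity and the test (3) give

$$\|q-u\|^2\le\|y-u\|^2-2\eta^-\big(f(y)-f(u)\big)+(\eta^-)^2\|g\|^2\le\|y-u\|^2-2\eta^-\big(f(q)-f(u)\big). \tag{11}$$

Since $f(q)\ge f(x_{i+1})\ge f(u)$, we get $q\in\mathcal B$. Hence $x_{i+1},w_{i+1}\in\mathcal B$. It suffices to prove (6) at $i+1$, because that inequality implies $z_{i+1}\in\mathcal B$. For a long step it follows directly from (11).

Now consider a short step. Write

$$F=f(x),\quad F'=f(x'),\quad F^+=f(x_{i+1}),\quad D=F'-F^+\ge0,\quad e=f(y)-F',$$

$$v=z-bg,\qquad r=\|z-w\|,\qquad \ell(\cdot)=f(y)+\langle g,\cdot-y\rangle\le f(\cdot).$$

Because $t^-$ passes (5),

$$A(F-F')\ge4\theta t^-r^2. \tag{12}$$

*Step 1: adding the new gradient.* We have $\langle g,z-u\rangle=\ell(z)-\ell(u)\ge\ell(z)-f(u)$. Expanding $\|v-u\|^2$ and using (6) gives

$$2(A+b)\big(F^+-f(u)\big)+\|v-u\|^2\le\|w-u\|^2-\sigma, \tag{13}$$

where

$$\sigma=2A(F-F')+2(A+b)D+2b\big(\ell(z)-F'\big)-b^2\|g\|^2.$$

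Let $\nu=b^2/\tilde\eta$, with $\nu=0$ if $\tilde\eta=0$ (in which case $b=0$). The first entry in the definition of $b$ gives $\sqrt{A+b}-\sqrt A\le\sqrt{\tilde\eta}/2$. Multiplying by $\sqrt{A+b}+\sqrt A$ shows $b\le\sqrt{\tilde\eta(A+b)}$, so $\nu\le A+b$. The second entry gives $\nu\tau\le b$.

By (3), $\eta^-\|g\|^2\le2(f(y)-F^+)=2(D+e)$. Therefore

$$(1+608\theta)\,b^2\|g\|^2=\nu\eta^-\|g\|^2\le2(A+b)D+2\nu e,$$

and so

$$\sigma\ge608\theta\,b^2\|g\|^2+2Q,\qquad Q:=A(F-F')+b\big(\ell(z)-F'\big)-\nu e. \tag{14}$$

*Step 2: using the momentum search.* We claim that

$$Q\ge2\theta t^-r^2-36\theta\,\frac bA\,r^2. \tag{15}$$

Suppose first that $t^+$ fails (5). Then $\tau>0$ and $y=(1-\tau)x'+\tau z$. Since $\ell$ is affine, $\ell(y)=F'+e$ and $\ell(x')\le F'$, we have $\ell(z)-F'\ge e/\tau$. Subtracting the passed test at $t^-$ from the failed test at $t^+$ gives $e\ge-4\theta(t^+-t^-)r^2/A$. Hence

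$$e/\tau\ge-4\theta(1+t^+)r^2/A\ge-36\theta r^2/A.$$

As $0\le b-\nu\tau\le b$, it follows that

$$b\big(\ell(z)-F'\big)-\nu e\ge(b-\nu\tau)\frac e\tau\ge-36\theta\,\frac bA\,r^2.$$

Adding (12) proves (15) in this case.

Otherwise the search returned $t^-=t^+=8$. Then $e=0$ and $y=x'=(x+8z)/9$. From $9F'=\ell(x)+8\ell(z)\le F+8\ell(z)$ we get $\ell(z)-F'\ge-(F-F')/8$. By (10) and (12),

$$Q\ge(A-b/8)(F-F')\ge2\theta t^-r^2,$$

which proves (15) in this case too.

*Step 3: rescaling.* Put $\bar r=\|v-w\|$. Since $v-w=(z-w)-bg$,

$$\tfrac12\bar r^2-b^2\|g\|^2\le r^2\le2\bar r^2+2b^2\|g\|^2.$$

Substituting into (14) and (15) gives

$$\sigma\ge\theta\Big(2t^--144\frac bA\Big)\bar r^2+\theta\Big(608-4t^--144\frac bA\Big)b^2\|g\|^2\ge(\rho-1)\bar r^2.$$

The last inequality uses $4\cdot8+144\cdot4=608$ and $\rho\le1+2\theta t^--144\theta b/A$.

Finally, $z_{i+1}=\rho v+(1-\rho)w$ satisfies the identity

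$$\|z_{i+1}-u\|^2=\rho\|v-u\|^2+(1-\rho)\|w-u\|^2+\rho(\rho-1)\bar r^2.$$

Multiplying (13) by $\rho>0$ and using this identity,

$$2A_{i+1}\big(F^+-f(u)\big)+\|z_{i+1}-u\|^2\le\|w-u\|^2-\rho\big(\sigma-(\rho-1)\bar r^2\big)\le\|w-u\|^2.$$

This completes the induction. Inequality (7) follows when $f(u)\le f(x_k)$, and it is trivial otherwise. ∎

**Proof of Proposition 3.2.** We show that every iteration satisfies

$$\sqrt{A_{i+1}}\ge \exp\Big(\frac{\theta(m_i-m_{i-1})}6\Big)\sqrt{A_i}+\frac{1-1024\theta}2\sqrt{\eta_i^-}. \tag{16}$$

In a long step, $\sqrt{A_{i+1}}=\sqrt{\eta^-}\ge\frac{\sqrt5}2\sqrt A+\frac12\sqrt{\eta^-}$. This implies (16), because $m_i\le 8$ and $\exp(4\theta/3)\le\sqrt5/2$.

In a short step,

$$\sqrt{A+b}\ge\sqrt{1-\tau/4}\,\sqrt A+\tfrac12\sqrt{\tilde\eta}. \tag{17}$$

Indeed, if $b$ equals the first entry of the minimum, then $\sqrt{A+b}=\sqrt A+\sqrt{\tilde\eta}/2$. If $b=\tilde\eta/\tau$, apply Cauchy–Schwarz to $(\sqrt A,\sqrt b)$ and the unit vector $(\sqrt{1-\tau/4},\sqrt\tau/2)$.

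Since $A+b\le5A$, we have

$$(1-144\theta b/A)(A+b)\ge A+(1-720\theta)b=720\theta A+(1-720\theta)(A+b).$$

Concavity of the square root and (17) now give

$$\sqrt{A_{i+1}}\ge\sqrt{(1+2\theta t^-)(1-\tau/4)}\,\sqrt A+\frac{1-720\theta}{2\sqrt{1+608\theta}}\sqrt{\eta^-}.$$

The second coefficient is at least $(1-720\theta)(1-304\theta)/2\ge(1-1024\theta)/2$.

For the first coefficient, use $1+p\ge \exp(2p/3)$ and $1-p/4\ge \exp(-p/3)$, both valid for $p\in[0,1]$. With $\tau\le\theta m_i$, they show that it is at least $\exp(\theta(4t_i^--m_i)/6)$. By (4), $m_i\le m_{i-1}/2+2t_i^-$, which means $4t_i^--m_i\ge m_i-m_{i-1}$. This proves (16).

Put $V_i=\exp(-\theta m_{i-1}/6)\sqrt{A_i}$. Since $\exp(-\theta m_i/6)\ge1-2\theta$, inequality (16) gives

$$V_{i+1}\ge V_i+\frac{1-1026\theta}2\sqrt{\eta_i^-}.$$

Sum over $j\le i<k$, and use $V_j=0$ and $V_k\le\sqrt{A_k}$. ∎

## C Proofs for Section 4.1

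**Proof of Theorem 4.1.** By the choice of $s_{-1}$, Lemma 2.2 applies to the step-size searches. Together with Proposition 3.2, it gives

$$\sum_{i<k}\sqrt{\eta_i^+}\le\sqrt{2C_nA_k}.$$

Inequality (7) with $j=0$ and $u=x^*$ proves the first bound in (8). The second follows from $\eta_i^+>1/M_i$, which is Lemma 2.1.

Gradients are computed only at $y_0=x_0,y_1,\dots,y_{k-1}$. Each test costs one function value, and the values at $x_i'$, $y_i$ and $q_i$ are already known when they are needed. The function values are counted as follows.

- Initialization uses $J+2$, including $f(x_0)$.
- The momentum searches use at most $(n+2)(k-1)$. Their logarithmic terms telescope to $\log_2(m_{k-1}/8)\le0$.
- The step-size searches use at most $(n+2)k+\log_2(s_{k-1}/s_{-1})$.

By (11) and Proposition 3.1 with $u=x^*$, every $i<k$ satisfies

$$2\eta_i^-\delta_k\le2\eta_i^-\big(f(q_i)-f^*\big)\le\|y_i-x^*\|^2\le\Delta_0.$$

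Lemma 2.2 then gives $s_{k-1}\le\Delta_0/\delta_k$. Since $s_{-1}=2^{-J}\bar\eta$, the three counts sum to at most (9). ∎

## D Proofs for Section 4.2

**Proof of Theorem 4.2.** Assume $\delta_k>0$. Applying Proposition 3.1 to successive runs shows that $\|y_i-x^*\|^2\le\Delta_0$ throughout. Every block of consecutive momentum searches starts from scale $8$, and restarts do not interrupt the chain of step-size searches. The proof of (9) therefore applies unchanged.

Lemma 2.2, together with Proposition 3.2 applied to each run, gives

$$\sum_{i<k}M_i^{-1/2}\le\sum_{i<k}\sqrt{\eta_i^+}\le\sqrt5\sum_{\text{runs}}\sqrt A. \tag{18}$$

Here $A$ is the final weight of a run, or its current weight if the run is unfinished. We now bound the last sum.

*Step 1: a single run.* Convexity gives $f(y_i)-f^*\le\|g_i\|\operatorname{dist}(y_i,\arg\min f)$. With quadratic growth, this implies $\|g_i\|^2\ge\frac\mu2(f(y_i)-f^*)$. The test (3) then gives $\eta_i^-\le4/\mu$. By (10), a short step multiplies the weight by at most $(1+16\theta)(9/4+\sqrt5)<5$. So every weight in a run with target $B$ satisfies

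$$A\le\max\{5B,\ 4/\mu\}. \tag{19}$$

Suppose a completed run starts at $x$ with gap $\delta$ and ends with gap $\delta'$. Apply (7) with $u=(1-\lambda)x+\lambda\bar x$, where $\bar x$ is the minimizer nearest to $x$. This gives

$$\delta'\le\Big(1-\lambda+\frac{\lambda^2}{\mu B}\Big)\delta\qquad\text{for all }\lambda\in[0,1]. \tag{20}$$

*Step 2: the targets.* Suppose $\mu B\ge3$. Then (19) gives $A\le5B$, and (20) with $\lambda=1$ gives $\delta'\le\delta/3$. The decrease in the next run is thus at most $\delta'\le(\delta-\delta')/2$. Such a phase never ends.

Every phase that ends therefore has $\mu B<3$, and by (19) its last weight is at most $15/\mu$. The first target is at most $4/\mu$. Let $B_0,\dots,B_p$ be the targets used in the first $k$ iterations. We have shown that $\mu B_p\le60$, and $B_{l+1}\ge4B_l$ by construction. Hence

$$\lambda_l:=\mu B_l/60\le4^{l-p}.$$

Taking $\lambda=\lambda_l$ in (20) shows that a completed run in phase $l$ decreases $f$ by at least $\lambda_l\delta/2$.

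*Step 3: counting runs.* Suppose phase $l$ has $R_l$ runs that begin within the first $k$ iterations. Let $G_l$ be the gap at its start, and put $G_{p+1}=\delta_k$.

The first $R_l-1$ runs are complete and did not end the phase. So each has $\mu A\le5\mu B_l=300\lambda_l$, and each of their decreases after the first is at most half the previous one. If $R_l\ge2$, the decrease in run $R_l-1$ is therefore between $\lambda_lG_{l+1}/2$ and $2^{2-R_l}G_l$. It follows that

$$R_l-1\le3+\log_2(1/\lambda_l)+\log_2(G_l/G_{l+1}),$$

which also holds if $R_l=1$.

The function $\lambda\mapsto\sqrt\lambda\,(3+\log_2(1/\lambda))$ is increasing on $(0,1]$, and $\sum_{j\ge0}2^{-j}(3+2j)=10$. Over all phases, these runs contribute at most $\sqrt{300}\,(10+\log_2(\delta_0/\delta_k))$ to $\sum_{\text{runs}}\sqrt{\mu A}$.

The last run of a phase $l<p$ has $\mu A=15\lambda_{l+1}$, so these runs contribute at most $2\sqrt{15}<\sqrt{300}$ in total. The last run of phase $p$ contributes at most $\sqrt{300}$, by (19). Substituting into (18),

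$$\sum_{i<k}\sqrt{\mu/M_i}\le\sqrt{1500}\,\big(12+\log_2(\delta_0/\delta_k)\big).$$

The theorem follows because $\sqrt{1500}<39$. ∎

## E Proofs for Section 4.3

**Proof of Theorem 4.3.** Put $h_i=L_i^{-1/2}$ for $i<k$, and $\beta=\sqrt{Sh}$. Define

$$T_i=\Big(\beta+\sum_{j<i}h_j\Big)^{-1}\quad(0\le i\le k),\qquad \gamma_i=T_i-T_{i+1}=h_iT_iT_{i+1}\quad(0\le i<k).$$

Set $\gamma_k=\varepsilon T_k$ and $L_k=2T_k^2/\varepsilon^2$. For $0\le i\le k$, let $c_i=\sqrt{L_i\gamma_i}$. On $\mathbb R^{k+1}$, consider the convex function

$$\varphi(\xi)=\max_{p\ge0,\ \sum_ip_i\le1}\ \sum_{i=0}^k\Big(p_i(T_i+c_i\xi_i)-\frac{\gamma_i}2p_i^2\Big).$$

The maximizer $p=p(\xi)$ is unique.

*Step 1: smoothness.* By first-order optimality, the objective at any feasible $p'$ is at most $\varphi(\xi)-\frac12\sum_i\gamma_i(p_i'-p_i)^2$. Add $\sum_ic_ip_i'\zeta_i$ and maximize over $p'$. Together with the choice $p'=p$, this gives

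$$0\le\varphi(\xi+\zeta)-\varphi(\xi)-\sum_ic_ip_i\zeta_i\le\sum_i\frac{c_i^2\zeta_i^2}{2\gamma_i}=\frac12\sum_iL_i\zeta_i^2. \tag{21}$$

Hence $\varphi$ has a Lipschitz gradient, with $\partial_i\varphi=c_ip_i$.

*Step 2: one new coordinate per gradient.* Suppose $i<k$ and $\xi_i=\dots=\xi_k=0$. We claim that $p_j=0$ for all $j>i$. If instead $p_j>0$, moving mass from $j$ to $i$ would increase the objective at the rate

$$(T_i-\gamma_ip_i)-(T_j-\gamma_jp_j)>T_{i+1}-T_j\ge0,$$

contradicting optimality.

*Step 3: the gap and the distance.* Taking $p=0$ shows $\varphi\ge0$, with equality at $\xi_i^*=-T_i/c_i$. If $\xi_k=0$, taking $p_k=1$ gives

$$\varphi(\xi)\ge T_k-\frac{\gamma_k}2=\frac{1-\varepsilon/2}{S+\beta}. \tag{22}$$

For $i<k$,

$$(\xi_i^*)^2=h_iT_i/T_{i+1}=h_i(1+h_iT_i)\le h_i(1+h/\beta).$$

Also $(\xi_k^*)^2=\varepsilon(S+\beta)/2$. Since $Sh/\beta=\beta$, we obtain

$$\|\xi^*\|^2\le(1+\varepsilon/2)(S+\beta). \tag{23}$$

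*Step 4: the resisting oracle.* Let $f(x)=\varphi(\langle e_0,x\rangle,\dots,\langle e_k,x\rangle)$, with orthonormal vectors $e_i$ chosen while the method runs.

When the gradient at $y_i$ is requested, choose $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to every point queried so far, including $y_i$. At the end, choose $e_k$ orthogonal to the earlier vectors, to all queried points and to $\hat x$. Each choice involves at most $N+2k+1<d$ linear constraints.

Answer each query by treating the coordinates along vectors not yet chosen as zero. The function values agree with the final $f$ by orthogonality. The gradients agree by Step 2, which shows that $\nabla f(y_i)\in\operatorname{span}(e_0,\dots,e_i)$.

For a method that stays in the span of past gradients, take any fixed orthonormal vectors instead. Step 2 and induction then give the same orthogonality relations.

In either case $\langle e_k,y_i\rangle=0$, so (22) shows that $y_i$ is not a minimizer and $\nabla f(y_i)\neq0$. A step along $\nabla f(y_i)$ changes only the coordinates $0,\dots,i$. Hence (21) gives

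$$H\big(y_i,y_i-\eta\nabla f(y_i)\big)\le\max_{j\le i}L_j=L_i.$$

Finally, $x^*=\sum_i\xi_i^*e_i$ minimizes $f$, and $\langle e_k,\hat x\rangle=0$. By (22) and (23),

$$f(\hat x)-f^*\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\cdot\frac{\Delta_0}{(S+\beta)^2}\ge\frac{(1-\varepsilon)\Delta_0}{(S+\beta)^2}.$$

The second bound in the theorem follows from $\beta\le S$. ∎
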